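# Passivity Compensation Is Necessary for Robust Consensus of Linear Integrating Agents in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when passivity compensation is necessary for output consensus of a fixed heterogeneous network on a connected undirected graph. Each agent has $m\ge3$ outputs and consists of an integrator with symmetric positive definite gain in parallel with a stable system. For linear agents, we prove that consensus holds under all static sector-bounded couplings if and only if the open-loop system formed by the agents and the incidence matrix is passive. If it is not, one smooth, odd, time-invariant coupling, used on every link, sustains a periodic disagreement.

When upper sector bounds are prescribed and lower bounds are not, passivity of the open loop augmented by the surplus of the links is necessary and sufficient in three cases: reciprocal linear agents; arbitrary linear agents on sufficiently sparse graphs, including trees; and, for time-varying memoryless couplings, nonlinear fading-memory agents with two decoupled groups of channels. In particular, the circle criterion is exact for a single linear plant of the above form in such sectors. Necessity fails for $m=1$ and $m=2$.

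## I. Introduction

The passivity theorem allows a shortage of passivity in one part of a feedback loop to be offset by a surplus in another [1]. It has become a standard tool for consensus analysis, in which the agents and the coupling links form the two sides of the loop [2]–[4].

Su, Khong and Su [5] observed that agents can also compensate one another. Their inputs sum to zero, so the open-loop system $\mathbf H=D^\top\mathrm{diag}\{H_i\}D$ can be passive even when some agent $H_i$ is not. They gave conditions for this in terms of passivity indices, and a distributed condition under which the links supply the missing passivity. Plug-and-play versions appear in [6]. These consensus conditions are sufficient. They leave open whether a group that fails the passivity test can really fail to reach consensus.

One would expect the test to be conservative. A static coupling obeys its sector inequality on each link at each instant, whereas the test uses only the sum of these inequalities over the links, integrated over time. Even for one scalar loop, the Popov criterion, which improves on the passivity test, is not necessary [7].

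Known converse results enlarge the class of feedback systems or lift the plant. The converse passivity theorems in [8], [9] and the exact circle criterion in [10] allow feedback with memory. So does the lossless S-procedure [11], which yields scaled conditions for several feedback blocks. Complex gains play the same role in [12]. For slope-restricted static feedback, the Zames–Falb test is exact for the family of lifted plants $G\otimes I_d$ [13], but not for a fixed plant [14]. Converse results for networks are named as future work in [9].

In this work, we prove a converse for a fixed network with real static couplings. The agents contain integrators with symmetric positive definite gains, as in the example of [5], and have outputs in $\mathbb R^m$ with $m\ge3$. For linear agents on any connected undirected graph, passivity of $\mathbf H$ is equivalent to consensus under all sector-bounded couplings (Theorem 1). Hence no multiplier, scaling or non-quadratic Lyapunov function can improve the test, even for identical time-invariant couplings. Theorem 2 treats prescribed upper sector bounds under a sparsity, reciprocity or decoupling assumption. The last of these covers nonlinear agents with time-varying couplings. Neither theorem prescribes a positive lower sector bound.

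The proof uses the disagreement between the agents as an energy store. When neighbours are far apart, a link can exert an almost arbitrary bounded force perpendicular to their offset without leaving its sector. Such forces extract energy from a non-passive group and deposit it in the integrators. A slow rearrangement then restores the initial offsets. Auxiliary energy stores are familiar in robotics [15], but here the links have no state and the agents provide the store.

Section II fixes the notation, and Section III gives two examples. The problem is stated in Section IV and the results are proved in Section V. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $A^*$ for the conjugate transpose, and $\mathrm{He}\,A=(A+A^*)/2$. The numbers of positive and negative eigenvalues of a Hermitian matrix are $n_+(A)$ and $n_-(A)$. The space $\mathbf L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$, extended by zero to negative times. We put $\langle a,b\rangle_T=\int_0^Ta^\top b\,dt$ and $\|a\|_T^2=\langle a,a\rangle_T$.

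### B. Graph Theory

The graph $\mathcal G$ is simple, undirected and connected, with $n\ge2$ nodes and $p$ arbitrarily oriented links. We denote by $D\in\mathbb R^{mn\times mp}$ the Kronecker product of its incidence matrix with $I_m$. Subscripts on stacked vectors denote blocks in $\mathbb R^m$. Thus $(D^\top x)_k=x_i-x_j$ if link $k$ has positive end $i$ and negative end $j$. The kernel of $D^\top$ consists of the common translations, and $\operatorname{im}D=\{u:\sum_iu_i=0\}$.

### C. Passivity

**Definition 1** ([1]). A causal operator $H$ on $\mathbf L_{2e}$ is *passive* if there is $\beta\in\mathbb R$ with $\langle u,Hu\rangle_T\ge\beta$ for all $u$ and $T\ge0$. Its *input-feedforward passivity (IFP) index* is the supremum of the $\nu$ for which $H-\nu I$ is passive.

## III. Motivating Examples

### A. A two-agent network

Let $m=3$ and $H_1=H_2=G/2$, where
$$G=\mathrm{diag}\{g,h,h\},\qquad g(s)=\frac1{s(s+1)},\qquad h(s)=2+\frac1s .$$
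The open-loop system is $G$. It is not passive, since $\operatorname{Re}g(\mathrm j\omega)<0$. Nevertheless, every constant real gain $A$ with $A+A^\top\succ0$ yields consensus.

To see this, suppose that $\mathrm j\omega$, $\omega>0$, is a closed-loop pole. Then $v=Az$ and $z=-G(\mathrm j\omega)v$ for some $v\ne0$. The corresponding real sinusoids have a non-negative inner product at every instant, so $\operatorname{Re}(v^*z)\ge|v^\top z|$. With $a=|v_1|^2$, $b=|v_2|^2+|v_3|^2$ and $\theta=\operatorname{Re}h/|h|$, this gives
$$-a\operatorname{Re}g-b\operatorname{Re}h\ \ge\ \max\{0,\,a|g|-b|h|\}\ \ge\ \theta(a|g|-b|h|).$$
Hence $a>0$ and $-\operatorname{Re}g/|g|\ge\theta$. This reads $\omega/\sqrt{1+\omega^2}\ge2\omega/\sqrt{1+4\omega^2}$, which is false. Moreover, every such loop is well posed and has no pole at zero, and the loop with $A=I$ is stable. The claim follows by continuity in $A$.

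Theorem 1 will show that a smooth static nonlinearity destroys consensus in this network. The converse therefore cannot be proved with constant gains.

### B. A network with no passive agent

Let $\delta=1/(2n-2)$ and $H_i=h_iI_m$, where
$$h_i(s)=\frac1s+1-\frac{(1+\delta)s}{4s^2+s+4i^2},\qquad i=1,\dots,n .$$
For $\omega>0$ we have $\operatorname{Re}h_i(\mathrm j\omega)\ge-\delta$, with equality at $\omega=i$. Every agent thus has IFP index $-\delta$.

However, $\operatorname{Re}h_i(\mathrm j\omega)\ge1/2$ when $|\omega-i|\ge1/2$, and at each frequency this holds for all but at most one index $i$. If $\sum_lu_l=0$, then $\sum_{l\ne i}|u_l|^2\ge|u_i|^2/(n-1)$, so $\sum_l\operatorname{Re}h_l(\mathrm j\omega)|u_l|^2\ge0$. By Lemma 1 below, $\mathbf H$ is passive.

The restriction to one non-passive agent in [5, Theorem 1] must therefore be read as a worst-case statement over all agents with given indices. An exact condition for a particular group needs more than the indices.

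## IV. Problem Formulation

Consider agents $H_i:u_i\mapsto y_i$ with signals in $\mathbb R^m$, given by
$$\dot x_i=K_iu_i,\qquad y_i=x_i+F_iu_i,\qquad K_i=K_i^\top\succ0. \tag{1}$$
The initial values $x_i(0)$ are arbitrary but fixed. Each $F_i$ is time-invariant, maps $0$ to $0$, and has fading memory in the sense that
$$|(F_iu-F_iu')(t)|\le\int_{[0,\infty)}|u(t-s)-u'(t-s)|\,d\kappa(s) \tag{2}$$
for a finite positive measure $\kappa$. Thus $F_i$ is causal and is Lipschitz in the $L_2$ and supremum norms. It extends uniquely, subject to (2), to bounded signals on $\mathbb R$. By time invariance, it preserves uniform continuity of such signals.

An agent is called *linear* if $F_i$ is convolution with a finite matrix measure. Its transfer function is then $H_i(s)=K_i/s+\hat F_i(s)$. This includes all stable proper rational $\hat F_i$, as well as delayed integrators. We put
$$R_i(\omega)=\mathrm{He}\,\hat F_i(\mathrm j\omega),\qquad R=\mathrm{diag}\{R_i\}.$$

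Let $U,Y,W$ be the stacked inputs, outputs and measurement noises. The agents are coupled by
$$U=-Dv,\qquad v_k(t)=\vartheta_k\big(t,(D^\top(Y+W))_k(t)\big). \tag{3}$$
Fix $\lambda_k\ge0$ and put $\Lambda=\mathrm{diag}\{\lambda_kI_m\}$. Measurable couplings $\vartheta_k$ are *$\Lambda$-admissible* if, for some $\varepsilon>0$,
$$\zeta^\top\vartheta_k(t,\zeta)\ge\lambda_k|\vartheta_k(t,\zeta)|^2+\varepsilon\big(|\zeta|^2+|\vartheta_k(t,\zeta)|^2\big)\quad\text{for all }k,t,\zeta. \tag{4}$$
For $m=1$, this says that $\vartheta_k(t,\zeta)/\zeta$ stays in a compact subinterval of $(0,1/\lambda_k)$. For $\Lambda=0$ we simply say *admissible*, and recover the sector condition of [5]. In any dimension, (4) holds for $\vartheta_k=A_k(t,\zeta)\zeta$ if the matrices $A_k$ are symmetric with eigenvalues in a compact subinterval of $(0,1/\lambda_k)$.

**Definition 2** ([5]). The network (1), (3) achieves *input-output (IO) consensus* if there are constants $\rho,\sigma$ such that, for every $W\in\mathbf L_{2e}$, every solution in $\mathbf L_{2e}$ satisfies
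$$\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma\quad\text{for all }T\ge0 .$$

The constants may depend on the couplings. Our goal is to characterise IO consensus under all $\Lambda$-admissible couplings in terms of $\mathbf H+\Lambda$, where $\mathbf H=D^\top\mathrm{diag}\{H_i\}D$ maps $-v$ to $D^\top Y$.

## V. Main Results

### A. Energy Storage in the Disagreement

Put $K=\mathrm{diag}\{K_i\}$, $F=\mathrm{diag}\{F_i\}$ and
$$M=D^\top KD,\qquad E(x)=\tfrac12x^\top K^{-1}x,\qquad Nv=\Lambda v-D^\top F(-Dv).$$
A *motion* is a pair $(x,v)$ with $\dot x=-KDv$. Its relative output $z=D^\top Y$ satisfies
$$z-\Lambda v=D^\top x-Nv. \tag{5}$$
A *pulse* is a compactly supported, square-integrable $v:\mathbb R\to\mathbb R^{mp}$. We write $\mathcal J(v)=\int v^\top Nv\,dt$, which is continuous in the $L_2$ norm. For linear agents, let
$$\Pi(\omega)=\Lambda+D^\top R(\omega)D .$$

The first lemma collects standard facts. Part (b) is the passivity argument used in [5].

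**Lemma 1.**

(a) If $\mathcal J\ge0$ on all pulses, then $\mathbf H+\Lambda$ is passive.

(b) If $\mathbf H+\Lambda$ is passive, then IO consensus holds for all $\Lambda$-admissible couplings.

(c) Let the agents be linear. If $\Pi(\omega)\succcurlyeq0$ for all $\omega$, then $\mathcal J\ge0$. If $f^*\Pi(\omega)f<0$ for some $\omega$ and $f$, then some pulse with $v_k(t)\in\operatorname{span}\{\operatorname{Re}f_k,\operatorname{Im}f_k\}$ for all $k,t$ has $\mathcal J(v)<0$.

*Proof.* (a) By (5),
$$-\langle v,z-\Lambda v\rangle_T=E(x(T))-E(x(0))+\langle v,Nv\rangle_T .$$
By causality, the last term is the value of $\mathcal J$ at the truncation of $v$ to $[0,T]$. Hence we may take $\beta=-E(x(0))$.

(b) Passivity and (4) give
$$\beta+\varepsilon\|z+D^\top W\|_T^2+\varepsilon\|v\|_T^2\le\langle v,D^\top W\rangle_T\le\varepsilon\|v\|_T^2+\tfrac1{4\varepsilon}\|D^\top W\|_T^2 .$$
Definition 2 follows with $\rho=1+1/(2\varepsilon)$ and $\sigma=\sqrt{|\beta|/\varepsilon}$.

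(c) The first claim follows from Parseval's identity. For the second, we may assume $\omega\neq0$ by continuity. Let $v$ be the truncation of $\operatorname{Re}(fe^{\mathrm j\omega t})$ to $[0,T]$. Then $\mathcal J(v)/T\to\frac12f^*\Pi(\omega)f$ as $T\to\infty$. ∎

A *periodic disagreement* is a continuous periodic motion on $\mathbb R$ that satisfies (3) with $W=0$ and has $z\not\equiv0$. Let $\mathcal X=K\operatorname{im}D$, so that $\mathbb R^{mn}=\mathcal X\oplus\ker D^\top$.

**Lemma 2.** Suppose the couplings are $\Lambda$-admissible, continuous and $P$-periodic in $t$. If there is a $P$-periodic disagreement, then IO consensus fails, whatever the initial values.

*Proof.* Let $(x^\circ,v^\circ)$ be the disagreement, with output $Y^\circ$, and let $\Psi$ be the stacked coupling map. On $\operatorname{im}D$, the continuous map
$$\Phi(a)=\int_0^PD\Psi(t,D^\top a)\,dt$$
satisfies $a^\top\Phi(a)\ge c|a|^2$ for some $c>0$. By a standard consequence of Brouwer's theorem, it is onto $\operatorname{im}D$. Choose $a$ such that $x(0)-K\Phi(a)-x^\circ(0)\in\ker D^\top$.

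Drive the agents with $v=\Psi(t,D^\top a)$ on $[0,P)$ and with $v=v^\circ$ afterwards. Let $Y$ be their response. Set $W=a-Y$ on $[0,P)$ and $W=Y^\circ-Y$ afterwards. Then (3) holds.

For $t\ge P$ we have $D^\top x=D^\top x^\circ$, so (2) gives $D^\top W(t)\to0$. Hence $\|D^\top W\|_T^2/T\to0$, whereas $\|D^\top Y\|_T^2/T$ has a positive limit. ∎

We next study the integrators alone. Call $x$ *regular* if $(D^\top x)_k\ne0$ for every link $k$. A *descent* is a path $x:[0,L]\to\mathcal X$, $L>0$, with a piecewise continuous *flow* $g$ such that
$$\dot x=-KDg,\qquad \inf_{k,\tau}\ g_k(\tau)^\top(D^\top x(\tau))_k>0. \tag{6}$$
Every link dissipates energy along a descent, so $E$ decreases. The following lemma shows that this is the only obstruction.

**Lemma 3.** Let $m\ge3$. If $a,b\in\mathcal X$ are regular and $E(b)<E(a)$, then there is a descent from $a$ to $b$.

*Proof.* *Step 1: lossless paths.* The regular points of $\mathcal X$ form the complement of finitely many subspaces of codimension $m$. This set is connected. By radial projection, the regular points of a given energy form a connected manifold $\mathcal S$.

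For $A=\mathrm{diag}\{A_k\}$ with skew-symmetric blocks, the vector field $x\mapsto KDAD^\top x$ is tangent to $\mathcal S$. Writing $\xi=D^\top x$, the Lie bracket of the fields given by $A$ and $B$ is $\pm KD(AMB-BMA)\xi$.

Fix $x\in\mathcal S$. Let $x'\in\mathcal X$ be orthogonal at $x$, in the inner product defined by $K^{-1}$, to all these fields and brackets. Put $\xi'=D^\top x'$. Since $\xi'^\top A\xi=0$ for all $A$, we have $\xi_k'=t_k\xi_k$ for some scalars $t_k$.

Let distinct links $k,l$ meet at node $i$, so that $M_{kl}=\pm K_i$. Taking $A$ supported on $k$ and $B$ supported on $l$ gives
$$0=\xi'^\top(AMB-BMA)\xi=\pm(t_l-t_k)\,(A_k\xi_k)^\top K_i(B_l\xi_l).$$
The vector $A_k\xi_k$ ranges over $\xi_k^\perp$. The vector $K_iB_l\xi_l$ ranges over a space of dimension $m-1\ge2$, which cannot lie in the line $\mathbb R\xi_k$. Hence $t_k=t_l$. By connectivity all $t_k$ agree, and $x'$ is a multiple of $x$ because $D^\top$ is injective on $\mathcal X$.

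The fields and their brackets therefore span every tangent space of $\mathcal S$. The Chow–Rashevskii theorem [16, Ch. 5] states that any two points of a connected manifold are then joined by finitely many integral arcs of the fields or their negatives. Thus any two points of $\mathcal S$ are joined within $\mathcal S$ by a solution of
$$\dot x=-KDA(\tau)D^\top x \tag{7}$$
with $A(\tau)$ piecewise constant, block diagonal and skew-symmetric.

*Step 2: strict dissipation.* Let $\mathcal R$ be the set of endpoints of descents from $a$. It is open in $\mathcal X$, because adding a small constant $c$ to the flow preserves (6) and moves the endpoint by $-LKDc$.

Let $b'\in\mathcal R$, and let $b''\in\mathcal X$ be regular with the same energy. Join $b'$ to $b''$ by (7). Replace $A$ by $A+\epsilon I$ and solve backwards from $b''$. For small $\epsilon>0$, the new path is regular throughout and starts in $\mathcal R$. Its flow satisfies $g_k^\top\xi_k=\epsilon|\xi_k|^2$, so it is a descent. Hence $b''\in\mathcal R$.

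A short descent from $a$ with constant flow $D^\top a$ attains all energies in $[\theta^2E(a),E(a))$, for some $\theta\in(0,1)$. So $\mathcal R$ contains every regular point with such an energy, including $\theta a$. Descents can be scaled and concatenated. Repeating the argument from $\theta a,\theta^2a,\dots$ proves the lemma. ∎

The main construction converts a single integral inequality into inequalities on every link at every instant.

**Lemma 4.** Let $m\ge3$. Suppose there are a pulse $v^0$ and a regular point $x^0$ such that, with $\xi^0=D^\top x^0$,
$$\mathcal J(v^0)<0,\qquad v^0_k(t)\perp\xi^0_k\quad\text{for all }k,t. \tag{8}$$
Then for every sufficiently large $P$ there is a continuous $P$-periodic motion with $x(t)\in\mathcal X$ and
$$v_k(t)^\top z_k(t)>\lambda_k|v_k(t)|^2\quad\text{for all }k,t. \tag{9}$$
For linear agents, the motion and $z$ can be chosen smooth.

*Proof.* After a common translation, $x^0\in\mathcal X$. Smooth pulses with zero integral are $L_2$-dense among the pulses with values in a given subspace. We may therefore assume that $v^0$ is smooth, is supported in $[-T,T]$, and has $\int v^0=0$.

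*Step 1: extracting energy.* Define the bounded continuous function
$$\eta(t)=-M\int_{-\infty}^tv^0-(Nv^0)(t).$$
Since $M$ is symmetric and $\int v^0=0$, we have $\int v^{0\top}\eta=-\mathcal J(v^0)=:\gamma>0$.

Choose a smooth $\chi\ge0$, supported in $[-T-1,T+1]$ and positive on $[-T,T]$, with $p\int\chi<\gamma$. For a large parameter $r$, put
$$\varphi_k=\big(\chi-v_k^{0\top}\eta_k\big)\frac{\xi_k^0}{|\xi_k^0|^2},\qquad q=v^0+\frac{\varphi}{r},\qquad x^r(t)=rx^0-KD\int_{-\infty}^tq .$$
The pulse $q$ moves the integrators from $b=rx^0$ to $a=b-r^{-1}KD\int\varphi$. By convexity of $E$,
$$E(a)-E(b)\ge-\xi^{0\top}\!\int\varphi=\gamma-p\int\chi>0. \tag{10}$$

Let $\zeta=D^\top x^r-Nq$. By (2), $\zeta=r\xi^0+\eta+O(1/r)$ uniformly on $\mathbb R$. The orthogonality in (8) then gives
$$q_k^\top\zeta_k=v_k^{0\top}\eta_k+\varphi_k^\top\xi_k^0+O(1/r)=\chi+O(1/r).$$
Fix $r$ so large that, for all $k$,
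$$q_k^\top\zeta_k>0\ \text{ on }[-T,T],\qquad \xi_k^{0\top}\zeta_k\ge2\ \text{ on }\mathbb R. \tag{11}$$
Note that $\zeta(t)=D^\top b$ for $t\le-T-1$, and that $\zeta(t)\to D^\top a$ as $t\to\infty$ by (2).

*Step 2: a return path.* By (11) and these limits, the constant flow $\xi^0$ gives a short descent leaving $a$ and a short descent arriving at $b$. By (10) and Lemma 3, they can be joined. We obtain a descent $\bar x:[0,L]\to\mathcal X$ from $a$ to $b$ whose flow $g$ equals $\xi^0$ near both ends. Extend $g$ with period $L$.

We may assume that $g$ is smooth. Indeed, convolution with a narrow smooth probability density preserves its integral over a period and its value near $0$. It also preserves (6), because the path changes by a uniformly small amount and (6) is linear in the flow.

Choose $\tau_0\in(0,L/2)$ such that $g=\xi^0$ on $[-\tau_0,\tau_0]$ and $\tau_0|\xi^0||M\xi^0|\le1$.

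*Step 3: returning slowly.* Put $\mu=L/P$. For $|t|\le P/2$, define
$$v(t)=q(t)+\mu g(\mu t),\qquad x(t)=x^r(t)-KD\int_0^{\mu t}g .$$
For large $P$, both $x(-P/2)$ and $x(P/2)$ equal $\bar x(L/2)$. The pair thus extends to a $P$-periodic motion.

At any time $|t|\le P/2$, the earlier copies of $q$ ended at least $P/2-T-1$ time units ago. Hence (2) and (5) give, uniformly for $|t|\le P/2$ as $P\to\infty$,
$$z(t)-\Lambda v(t)=\zeta(t)-M\int_0^{\mu t}g+o(1). \tag{12}$$
We verify that $v_k^\top(z_k-\lambda_kv_k)>0$ on three ranges.

- For $|t|\le T$, this quantity converges uniformly to $q_k^\top\zeta_k$, which is positive by (11).
- For $T\le|t|\le\tau_0/\mu$, the vector $v_k$ is a positive multiple of $\xi_k^0$. By (11) and (12), $\xi_k^{0\top}(z_k-\lambda_kv_k)\ge1-o(1)$.
- For $\tau_0/\mu\le|t|\le P/2$, let $\tau=\mu t\bmod L$. Then $v=\mu g(\tau)$, and the right side of (12) is $D^\top\bar x(\tau)+o(1)$. Positivity follows from (6).

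This proves (9) for large $P$. For linear agents $\eta$ is smooth, and hence so are $v$, $x$ and $z$. ∎

It remains to realise this motion by couplings. We interpolate along the orbit, a device also used in [13], after applying Whitney's general position argument [17, Ch. 1].

**Proposition 1.** Let $m\ge3$ and suppose that (8) holds for some pulse and regular point.

(a) There are $\Lambda$-admissible couplings $\vartheta_k=A_k(t)\zeta$, with continuous periodic $A_k=A_k^\top\succ0$, that sustain a disagreement of the same period.

(b) For linear agents, there are smooth, odd, globally Lipschitz, time-invariant $\Lambda$-admissible couplings that sustain a periodic disagreement. If all $\lambda_k$ are equal, the same coupling can be used on every link.

In both cases IO consensus fails.

*Proof.* (a) Take the motion of Lemma 4. For small $\epsilon>0$, put
$$A_k=\epsilon I+\frac{(v_k-\epsilon z_k)(v_k-\epsilon z_k)^\top}{(v_k-\epsilon z_k)^\top z_k}. \tag{13}$$
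Then $A_kz_k=v_k$ and $A_k\succcurlyeq\epsilon I$. As $\epsilon\to0$, the largest eigenvalue converges uniformly to $|v_k|^2/(v_k^\top z_k)$, which is less than $1/\lambda_k$ by (9). So these couplings are $\Lambda$-admissible for small $\epsilon$.

(b) Let $\omega=2\pi/P$ and $c(t)=(\cos\omega t,\sin\omega t,1)^\top$. The range of
$$\mathrm j\omega D^\top\mathrm{diag}\{H_i(\mathrm j\omega)\}D=M+O(\omega)$$
is contained in the complex range of $D^\top$, which is that of $M$. These ranges are therefore equal for large $P$. Fix such a $P$.

For each $C\in\mathbb R^{mn\times3}$ there is then a $P$-periodic motion, depending linearly on $C$, with relative output $D^\top Cc(t)$. Its constant part is produced by a constant $x$. Add this motion to that of Lemma 4. For small $C$, inequality (9) persists.

For $t,s$ modulo $P$, consider the equations
$$z_k(t)=z_l(s)\ \ \big((k,t)\ne(l,s)\big),\qquad z_k(t)=-z_l(s),\qquad \dot z_k(t)=0 .$$
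Each is affine in $C$, with linear part onto $\mathbb R^m$. For $k\ne l$, this follows by varying the block of $C$ at an end of $k$ that is not an end of $l$. For $k=l$, it follows because $c(t)-c(s)$ for $t\neq s$, $c(t)+c(s)$ and $\dot c(t)$ are nonzero.

The solutions $(C,t,s)$ of each equation thus form a manifold of dimension $3mn+2-m<3mn$. Its projection to the space of matrices $C$ has measure zero. We can therefore choose a small $C$ for which the $2p$ closed curves $\pm z_k$ are smoothly embedded and pairwise disjoint.

Take disjoint tubular neighbourhoods of these curves, symmetric under $\zeta\mapsto-\zeta$. On the tube around $z_k$, let $\pi(\zeta)$ be the parameter of the nearest point of the curve. Let $\psi$ be a smooth cutoff with values in $[0,1]$, compactly supported in the tube and equal to $1$ on the curve. With $A_k$ given by (13) for the perturbed motion, put
$$\mathcal A_k(\zeta)=(1-\psi(\zeta))\,\epsilon I+\psi(\zeta)A_k(\pi(\zeta)).$$
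Extend $\mathcal A_k$ evenly to the opposite tube, and by $\epsilon I$ elsewhere.

Then $\vartheta_k(\zeta)=\mathcal A_k(\zeta)\zeta$ is smooth, odd, $\Lambda$-admissible and linear outside a compact set, and $\vartheta_k(z_k(t))=v_k(t)$. If the $\lambda_k$ are equal, using all $2p$ tubes in one matrix function gives a common coupling.

The last assertion follows from Lemma 2. ∎

### B. Passivity Compensation among Agents

We first take $\Lambda=0$. The links then have no guaranteed surplus, and any compensation must come from the agents.

**Theorem 1.** Let the agents (1) be linear, let $m\ge3$, and let $\mathcal G$ be any connected undirected graph. The following are equivalent.

1. IO consensus holds for all admissible couplings.
2. IO consensus holds whenever all links use the same smooth, odd, globally Lipschitz, time-invariant admissible coupling.
3. No coupling as in 2) sustains a periodic disagreement.
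4. The open-loop system $\mathbf H$ is passive.
5. For every $\omega\in\mathbb R$,
$$\sum_{i=1}^nu_i^*R_i(\omega)u_i\ge0\quad\text{whenever }u_i\in\mathbb C^m\text{ and }\sum_{i=1}^nu_i=0. \tag{14}$$

*Proof.* Statement 5) says that $\Pi(\omega)\succcurlyeq0$ for all $\omega$. Lemma 1 gives 5) ⇒ 4) ⇒ 1). Clearly 1) ⇒ 2), and Lemma 2 gives 2) ⇒ 3).

Suppose that (14) fails for some $\omega$ and $u$. Choose a spanning tree and write $u=Df$, with $f_k=0$ on the links outside the tree. Then $f^*\Pi(\omega)f<0$. By Lemma 1(c), there is a pulse $v^0$ with $\mathcal J(v^0)<0$ and
$$v^0_k(t)\in S_k:=\operatorname{span}\{\operatorname{Re}f_k,\operatorname{Im}f_k\}.$$

Place points $x_i^0\in\mathbb R^m$ one at a time, moving outwards from a root of the tree. If node $j$ is attached to its parent $i$ by link $k$, choose $x_j^0\in x_i^0+S_k^\perp$ different from all earlier points. This is possible because $\dim S_k\le2<m$.

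The resulting $x^0$ is regular. The orthogonality in (8) holds on the tree by construction, and on the other links because $v^0_k=0$ there. By Proposition 1(b), statement 3) fails. ∎

**Remark 1.** Condition (14) does not involve the graph. A group that tolerates all admissible couplings on one connected graph therefore tolerates them on every connected graph.

The constraint in (14) has codimension $m$, so (14) forces $\sum_in_-(R_i(\omega))\le m$. At most $m$ agents can lack passivity *at any one frequency*, although all of them may be non-passive, as in Section III-B.

If every $R_i(\omega)$ is invertible, then (14) is equivalent to
$$\sum_in_-(R_i(\omega))+n_+\Big(\sum_iR_i(\omega)^{-1}\Big)=m .$$
Indeed, let $C=[I_m\ \cdots\ I_m]$. By a Schur complement, the left side is the negative index of $\left[\begin{smallmatrix}R&C^\top\\C&0\end{smallmatrix}\right]$. This index is also $m$ plus the negative index of $R$ on $\ker C$ [18].

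**Remark 2.** If (14) fails, periodic symmetric positive definite weights can even make the disagreement grow exponentially. Take the motion of Lemma 4 and a linear map $\Gamma$ with $KD\Gamma x=x$ on $\mathcal X$. Then $e^{\delta t}(x,\,v-\delta\Gamma x)$ is a motion. Its relative output is $e^{\delta t}z^\delta$, where $z^\delta$ is periodic and tends uniformly to $z$ as $\delta\downarrow0$. For small $\delta>0$, (9) persists and (13) gives the weights.

The assumption on the dimension is sharp.

**Proposition 2.** For $m=1$ and for $m=2$, there is a network of two rational agents of the form (1) that achieves IO consensus for all admissible couplings, although $\mathbf H$ is not passive.

*Proof.* Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $m=1$, take $B=(1,0)^\top$ and $M=1$. For $m=2$, take $B=I_2$ and $M=\mathrm{diag}\{1,2\}$. In both cases $J-BB^\top$ is Hurwitz. For $\delta>0$, let $H_1=H_2=G/2$ with
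$$G(s)=M/s+I-(1+\delta)B^\top(sI-J+BB^\top)^{-1}B .$$
The relative dynamics are
$$\dot\xi=-Mv,\qquad \dot q=Jq+Bd,\qquad d=v-B^\top q,\qquad z=\xi-d+\delta B^\top q .$$
The function $S=\frac12\xi^\top M^{-1}\xi+\frac12|q|^2$ satisfies
$$\dot S=-v^\top z-|d|^2+\delta v^\top B^\top q. \tag{15}$$
Steer $q$ away from zero and then keep $d=0$. Then $S$ stays bounded, and (15) gives $-\langle v,z\rangle_T\to-\infty$. So $\mathbf H$ is not passive.

We claim that there is $c>0$ such that, for all small $\delta$, every trajectory with $v^\top z\ge0$ almost everywhere on $[0,2\pi]$ satisfies
$$\int_0^{2\pi}(v^\top z+|d|^2)\,dt\ge c\int_0^{2\pi}|q|^2dt. \tag{16}$$
Otherwise, there is a sequence of trajectories, indexed by $l$, with $\delta\to0$, $\int|q|^2=1$, $d\to0$ in $L_2$ and $v^\top z\to0$ in $L_1$. Along a subsequence, $q$ converges uniformly to $\bar q=e^{Jt}q_0$ with $q_0\neq0$. Then, in $L_2$,
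$$v\to B^\top\bar q,\qquad z-a_l\to MB^\top J\bar q$$
for suitable constant vectors $a_l$. After passing to a further subsequence, there are two cases.

- If $|a_l|\to\infty$, dividing $v^\top z$ by $|a_l|$ gives $\bar q^\top Ba\equiv0$ for a unit vector $a$. This is impossible, since $Ba\ne0$.
- If $a_l\to a$, then $\bar q^\top Ba+\bar q^\top BMB^\top J\bar q\equiv0$. The first term has frequency $1$. The second equals $\pm\bar q_1\bar q_2$, a nonzero sinusoid of frequency $2$. This is also impossible.

This proves (16). Since $|v^\top B^\top q|\le|d|^2+2|q|^2$, we can use (15) and (16) to fix $\delta>0$ with the following property. On every interval of length $2\pi$ on which $v^\top z\ge0$, the function $S$ decreases by at least $\frac12\int(v^\top z+|d|^2)$.

Now take an admissible coupling and any solution, and put $w=D^\top W$. Apply (13) to the pair $(z+w,v)$ with $\epsilon=\varepsilon/2$, taking $A=I$ where $z+w=0$. This gives $v=A(t)(z+w)$, with $A$ measurable and symmetric and $\alpha I\preccurlyeq A\preccurlyeq\alpha^{-1}I$. Here $\alpha>0$ depends only on $\varepsilon$.

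The resulting linear system has bounded coefficients, because
$$(I+A)v=A\big(\xi+(1+\delta)B^\top q+w\big).$$
Its unforced trajectories satisfy $v^\top z\ge\alpha|z|^2$. By (16) and the formula for $z$, the decrease of $S$ over an interval of length $2\pi$ is at least a fixed multiple of $\int S$. Since the coefficients are bounded, it is therefore at least a fixed fraction of the initial value of $S$.

The linear system is thus exponentially stable, with constants depending only on $\varepsilon$. Variation of constants gives IO consensus. ∎

### C. Passivity Compensation between Agents and Links

We now prescribe the upper sector bounds $1/\lambda_k$, so that the links contribute the surplus $\Lambda$.

**Theorem 2.** Consider agents (1), (2) with $m\ge3$ on a connected undirected graph, and let $\lambda_k\ge0$ be arbitrary. Assume one of the following.

(a) The agents are linear, and the nodes can be ordered so that each has fewer than $m/2$ earlier neighbours. Every tree has such an ordering.

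(b) The agents are linear and reciprocal, that is, $H_i(s)=H_i(s)^\top$.

(c) There is an orthogonal decomposition $\mathbb R^m=S'\oplus S''$ into nonzero subspaces with respect to which every $F_i$, possibly nonlinear, has the form $F_i'\oplus F_i''$.

Then IO consensus holds for all $\Lambda$-admissible couplings if and only if $\mathbf H+\Lambda$ is passive. In cases (a) and (b), this is equivalent to
$$\Lambda+D^\top R(\omega)D\succcurlyeq0\quad\text{for all }\omega\in\mathbb R. \tag{17}$$
If passivity fails, a periodic disagreement is sustained by $\Lambda$-admissible couplings that are smooth and time-invariant in cases (a) and (b), and are periodic symmetric positive definite weights in case (c).

*Proof.* We show that if $\mathcal J$ takes a negative value, then (8) can be satisfied. All assertions then follow from Lemma 1 and Proposition 1. In the linear cases, Lemma 1(c) provides a frequency $\omega$ at which $\Pi=\Pi(\omega)$ has a negative eigenvalue.

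(a) Choose $f$ with $f^*\Pi f<0$. After a small perturbation, any collection of at most $m$ of the vectors $\operatorname{Re}f_k,\operatorname{Im}f_k$ is linearly independent. Place the points $x_i^0$ in the given order. At each node, orthogonality of $(D^\top x^0)_k$ to $\operatorname{Re}f_k$ and $\operatorname{Im}f_k$ on the links to earlier nodes imposes fewer than $m$ independent affine equations. Their solution set contains a line, so we can avoid all earlier points. Lemma 1(c) now gives (8).

(b) Here $R=R(\omega)$ is real and symmetric. For small $\epsilon>0$, let $\Lambda'=\Lambda+\epsilon I\succ0$. The matrix $\Lambda'+D^\top RD$ still has a negative eigenvalue. Hence there are a real $f\ne0$ and $\theta>1$ with
$$D^\top RDf=-\theta\Lambda'f .$$
It follows that $f^\top\Pi f<0$ and that $f=\Lambda'^{-1}D^\top a$, where $a=-RDf/\theta$.

Fix a nonzero skew-symmetric $\Omega\in\mathbb R^{m\times m}$. Perturb $a$, and $f$ with it, so that the points $x_i^0=\Omega a_i$ are distinct while $f^\top\Pi f$ remains negative. Then $x^0$ is regular, and
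$$(D^\top x^0)_k=(\lambda_k+\epsilon)\,\Omega f_k\perp f_k .$$
Lemma 1(c) again gives (8).

(c) Split a pulse with $\mathcal J(v)<0$ as $v=v'+v''$, with blocks in $S'$ and $S''$ respectively. Then $\mathcal J(v)=\mathcal J(v')+\mathcal J(v'')$, so we may assume $\mathcal J(v')<0$. Take $v^0=v'$ and any distinct points $x_i^0\in S''$. ∎

Applying case (a) to two agents $H_1=H_2=G/2$ gives a statement about a single feedback loop.

**Corollary 1** (Exactness of the circle criterion). Let $G(s)=K/s+\hat F(s)$ be a linear plant of the form (1) with $m\ge3$, and let $\lambda\ge0$. Consider the loop $y=Gu$, $u=-\vartheta(y+w)$. It has finite $L_2$ gain from $w$ to $y$, with bias, for every smooth time-invariant $\vartheta$ satisfying (4) with $\lambda_k=\lambda$ if and only if
$$\lambda I+\mathrm{He}\,G(\mathrm j\omega)\succcurlyeq0\quad\text{for all }\omega\ne0 .$$

**Example 1.** Consider vehicles in $\mathbb R^3$ with dynamics $Q_i\ddot y_i+B_i\dot y_i=u_i$, where the mass and damping matrices $Q_i,B_i$ are symmetric and positive definite. These agents are reciprocal and have $K_i=B_i^{-1}$. With $T_i=B_i^{-1/2}Q_iB_i^{-1/2}$,
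$$R_i(\omega)=-B_i^{-1/2}T_i(I+\omega^2T_i^2)^{-1}B_i^{-1/2}\ \succcurlyeq\ R_i(0)=-B_i^{-1}Q_iB_i^{-1}.$$
By Theorem 2(b), on any connected graph the vehicles achieve IO consensus for all $\Lambda$-admissible couplings if and only if
$$\Lambda\succcurlyeq D^\top\mathrm{diag}\{B_i^{-1}Q_iB_i^{-1}\}D .$$
Linear springs of any stiffness bring these damped vehicles to consensus. Yet as soon as this inequality is violated, smooth static couplings within the prescribed sectors sustain a periodic disagreement.

## VI. Conclusion

For linear integrating agents of the form (1) with at least three outputs, passivity of the open-loop system is equivalent to consensus under all static sector-bounded couplings, on every connected undirected graph. The threshold of three outputs is sharp. With prescribed upper sector bounds, compensation by the links is also exact for reciprocal linear agents, for linear agents on sparse graphs, and, under time-varying couplings, for nonlinear agents with decoupled channel groups.

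The construction relies on large offsets and hence on small coupling gains, so it does not cover a prescribed positive lower sector bound. Non-reciprocal agents on dense graphs with finite upper bounds, and nonlinear agents whose channels are all coupled, also remain open.
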